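# A short proof that fixed-rank normalized tensor trains form a manifold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Peng, Zhu, Gao, Wang, and Yuan showed that unit-norm tensors of fixed tensor train (TT) rank form a smooth manifold. Their proof combines transversality with the manifold theorem for the TT format. We give a short proof that uses neither. Near a point of the set, TT-SVD followed by normalization is a smooth idempotent map onto the set, and the image of such a map is a submanifold. One differentiation of the same map gives the tangent space, its orthogonal projector, the dimension, and a retraction. The proof covers real and complex tensors of every order $d\ge2$ and every attainable rank; in the complex case the set is a real submanifold. For nonzero inputs, we also lower the quasi-optimality constant of the map from $2\sqrt{d-1}+1$ to $\sqrt{2(d-1)}$, which is asymptotically sharp as $d\to\infty$.

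## 1. Introduction

The tensor train format [10] represents a tensor with $d$ indices by $d$ small cores. When the tensor stands for an eigenvector or a pure quantum state, it also has norm one. For this setting, Peng et al. [11] introduced the normalized tensor train (NTT) decomposition and studied the set
$$
\mathcal N_{\mathbf r}=\{\mathcal X\in\mathbb K^{n_1\times\cdots\times n_d}:\operatorname{rank}_{\rm TT}(\mathcal X)=\mathbf r,\ \|\mathcal X\|=1\},\qquad \mathbb K\in\{\mathbb R,\mathbb C\}.
$$
Their main result is that $\mathcal N_{\mathbf r}$ is a smooth manifold with an explicit tangent space, tangent projector, and retraction. The retraction comes from the NTT-SVD algorithm, that is, TT-SVD followed by normalization. We show that the whole result can be read off from this algorithm.

### 1.1. Related work and motivation

The proof in [11] intersects the unit sphere transversally with the set $\mathcal M_{\mathbf r}$ of all tensors of TT rank $\mathbf r$. Bioli et al. [2] argue in the same way. This step is brief because the work lies in the cited theorem that $\mathcal M_{\mathbf r}$ is an embedded manifold with a known tangent space.

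That theorem goes back to Holtz et al. [7], Uschmajew and Vandereycken [13], and, for complex tensors, Haegeman et al. [6]. These works parametrize by cores and must remove the non-uniqueness of the cores, by gauge conditions or by a quotient. A more elementary route builds local defining equations from Schur complements, one mode after another; see [14, §9.3.3]. In each case the tangent projector and the retraction need further arguments. The projector formula for $\mathcal M_{\mathbf r}$ is due to Lubich et al. [9], and Kutschan [8] described tangent cones as intersections of those of the unfoldings.

The work closest to ours is that of Steinlechner [12]. Given that $\mathcal M_{\mathbf r}$ is a manifold, he proved that TT-SVD is smooth near it and defines a retraction. We reverse the order: smoothness of the algorithm needs no manifold theorem, and it implies one. The implication is the classical fact that a smooth neighborhood retract is a submanifold [4, 3.1.20], which we prove with Cartan's chart [3].

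### 1.2. Contributions

Let $d\ge2$ and $\mathcal N_{\mathbf r}\ne\emptyset$, and let $\Pi$ denote the NTT-SVD map. We prove the following.

- The set $\mathcal N_{\mathbf r}$ is a smooth embedded real submanifold (Theorem 3.3).
- At each $\mathcal X\in\mathcal N_{\mathbf r}$, the derivative $\mathrm D\Pi(\mathcal X)$ is the orthogonal projector onto the tangent space. This yields the parametrization by cores, the dimension, and the retraction (Propositions 3.5 and 3.6, Corollary 3.7).
- On nonzero tensors, $\Pi$ is quasi-optimal with constant $\sqrt{2(d-1)}$ (Proposition 3.1).

The proof of the manifold property consists of Lemma 2.1 and Theorem 3.3. It involves no cores, no group action, no induction on the order, and no check that a map has full rank. It does not even assume that fixed-rank matrices form a manifold. Table 1 compares the ingredients.

*Table 1. What each statement rests on.*

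| Statement | In [11] | Here |
|---|---|---|
| Manifold | TT manifold theorem and transversality | $\Pi\circ\Pi=\Pi$ and the inverse function theorem |
| Tangent space | Known tangent space of $\mathcal M_{\mathbf r}$ | Range of $\mathrm D\Pi$ |
| Projector | Orthogonality equations for the cores | $\mathrm D\Pi$ itself |
| Retraction | Smoothness of TT-SVD, quasi-optimality, and the metric projection | Immediate |

Over $\mathbb C$, one point in [11] needs correction. There $\mathcal N_{\mathbf r}$ is called a complex submanifold, but its real dimension is odd. The complex formulas of [11] describe $\mathcal N_{\mathbf r}$ modulo a global phase, and we prove that version too (Remark 3.8).

### 1.3. Organization

Section 2 fixes notation and proves the lemma on idempotent maps. Section 3 treats the algorithm, the manifold structure, and the Riemannian geometry. Section 4 concludes.

## 2. Preliminaries

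### 2.1. Notation for Riemannian geometry

Let $\mathcal E$ be a Euclidean space and $x\in S\subseteq\mathcal E$. A *local projection onto $S$ at $x$* is a smooth map $\pi:O\to\mathcal E$, defined on an open neighborhood $O$ of $x$, that takes values in $S$ and fixes every point of $S\cap O$.

**Lemma 2.1** (cf. [3]). *If $\pi$ is a local projection onto $S$ at $x$, then near $x$ the set $S$ is a smooth embedded submanifold, and $\mathrm T_xS=\operatorname{ran}\mathrm D\pi(x)$.*

*Proof.* Assume $x=0$ and put $E=\mathrm D\pi(0)$. Near $0$ we have $\pi\circ\pi=\pi$, so $E^2=E$. The map
$$
h(y)=E\pi(y)+(I-E)(y-\pi(y))
$$
has $\mathrm Dh(0)=E^2+(I-E)^2=I$, so it is a diffeomorphism near $0$. It also satisfies $h(\pi(y))=E\pi(y)=Eh(y)$. Hence, for $y$ near $0$,
$$
y\in S\iff\pi(y)=y\iff Eh(y)=h(y)\iff h(y)\in\operatorname{ran}E.
$$
Thus $h$ is a chart that straightens $S$ to $\operatorname{ran}E$. Since $\mathrm Dh(0)=I$, this subspace is the tangent space. ∎

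A *retraction* [1] on a submanifold $S$ is a smooth map $\mathrm R$ from a neighborhood of the zero section of $\mathrm TS$ to $S$ with $\mathrm R_x(0)=x$ and $\mathrm{DR}_x(0)=\mathrm{id}$. For orthogonal projectors, $P\ge Q$ means $PQ=Q$, or equivalently $QP=Q$.

### 2.2. Notation for tensor operations

Let $\mathcal E=\mathbb K^{n_1\times\cdots\times n_d}$ with $d\ge2$. The Frobenius inner product $\langle\cdot,\cdot\rangle$ is linear in its second argument, and $\|\cdot\|$ is its norm. We regard $\mathcal E$ as a Euclidean space with metric $\operatorname{Re}\langle\cdot,\cdot\rangle$. The symbol $\dagger$ denotes the conjugate transpose.

The $k$-th unfolding $\mathbf A_{\langle k\rangle}$ of a tensor $\mathcal A$ has rows indexed by $(i_1,\dots,i_k)$ and columns indexed by $(i_{k+1},\dots,i_d)$. Fix positive integers $\mathbf r=(r_0,\dots,r_d)$ with $r_0=r_d=1$. The condition $\operatorname{rank}_{\rm TT}(\mathcal A)=\mathbf r$ means that $\operatorname{rank}\mathbf A_{\langle k\rangle}=r_k$ for $1\le k<d$. Inequalities between ranks are entrywise.

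A *left operator at $k$* is a linear map on $\mathcal E$ that multiplies the $k$-th unfolding from the left by a fixed matrix. It acts only on the indices $i_1,\dots,i_k$. A *right operator at $k$* multiplies from the right and acts only on $i_{k+1},\dots,i_d$. Two facts follow at once.

**(a)** A left operator at $k$ is a left operator at every $j\ge k$. A right operator at $k$ is a right operator at every $j\le k$.

**(b)** A left operator at $k$ commutes with a right operator at $k$, and neither increases the rank of the $k$-th unfolding.

## 3. Geometry of normalized tensor trains

We first write the algorithm as a composition of simple maps. We then obtain the manifold structure from this composition and the Riemannian geometry from its derivative.

### 3.1. NTT-SVD algorithm

Let $\tau_k(\mathcal A)$ be obtained by truncating the SVD of $\mathbf A_{\langle k\rangle}$ to at most $r_k$ leading terms, with ties broken arbitrarily. Let $P_k^{\mathcal A}$ and $Q_k^{\mathcal A}$ be the left and right operators at $k$ that project orthogonally onto the column space and the row space of the truncated matrix. Then
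$$
\tau_k(\mathcal A)=P_k^{\mathcal A}\mathcal A=Q_k^{\mathcal A}\mathcal A. \tag{3.1}
$$
A truncation of a nonzero tensor is nonzero. With $\nu(\mathcal A)=\mathcal A/\|\mathcal A\|$, we can therefore define
$$
\Pi=\nu\circ\tau_{d-1}\circ\cdots\circ\tau_1\qquad\text{on }\mathcal E\setminus\{0\}.
$$

This is the NTT-SVD algorithm of [11]. Indeed, at step $k$, TT-SVD holds the current $k$-th unfolding as a product $\mathbf B\mathbf T$, where $\mathbf B$ has orthonormal columns. It truncates the SVD of $\mathbf T$, which amounts to truncating that of $\mathbf B\mathbf T$.

The next proposition is not used in the later subsections. Its first half is Oseledets's error estimate [10], which we reprove for completeness.

**Proposition 3.1** (quasi-optimality). *Let $\mathcal A\neq0$. Every $\mathcal X$ with $\|\mathcal X\|=1$ and $\operatorname{rank}_{\rm TT}(\mathcal X)\le\mathbf r$ satisfies*
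$$
\|\Pi(\mathcal A)-\mathcal A\|\le\sqrt{2(d-1)}\,\|\mathcal X-\mathcal A\|.
$$

*Proof.* Put $\mathcal A_0=\mathcal A$, $\mathcal A_k=\tau_k(\mathcal A_{k-1})$, $S_0=I$, and $S_k=P_k^{\mathcal A_{k-1}}$. The operator $S_{k-1}$ fixes $\mathcal A_{k-1}$. By (3.1), (a), and (b), it also fixes $\mathcal A_k$, and hence the column space of its $k$-th unfolding. Thus $S_{k-1}\ge S_k$ and $\mathcal A_k=S_k\mathcal A$. In particular, the differences $\mathcal A_{k-1}-\mathcal A_k$ and the tensor $\mathcal A_{d-1}$ are mutually orthogonal.

Set $a=\|\mathcal A\|$, $y=\|\mathcal A_{d-1}\|$, and $b=\operatorname{Re}\langle\mathcal X,\mathcal A\rangle$. The $k$-th unfolding of $S_{k-1}(b\mathcal X)$ has rank at most $r_k$. Since the truncated SVD is a best approximation of rank at most $r_k$,
$$
\|\mathcal A_{k-1}-\mathcal A_k\|^2\le\|S_{k-1}(\mathcal A-b\mathcal X)\|^2\le a^2-b^2.
$$
Summing over $k$ and using $|b|\le a$ gives
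$$
a(a-y)\le a^2-y^2\le(d-1)(a^2-b^2)\le2(d-1)\,a(a-b).
$$
Finally, $\langle\mathcal A_{d-1},\mathcal A\rangle=y^2$, so
$$
\|\Pi(\mathcal A)-\mathcal A\|^2=(a-1)^2+2(a-y),\qquad\|\mathcal X-\mathcal A\|^2=(a-1)^2+2(a-b).
$$
Comparing the two expressions proves the claim. ∎

**Remark 3.2** (sharpness). Take $n_k=3$ and $r_1=\dots=r_{d-1}=2$, and let $e_0,e_1,e_2$ be the standard basis. Let $\mathcal W_j$ be the tensor product with $e_1$ in position $j$ and $e_0$ elsewhere. With $c^2=1+1/d$, put
$$
\mathcal A=\frac{\sum_j\mathcal W_j+c\,e_2^{\otimes d}}{\sqrt{d+c^2}},\qquad\mathcal X=\frac{\sum_j\mathcal W_j}{\sqrt d}\in\mathcal N_{\mathbf r}.
$$
At step $k$, the nonzero singular values are proportional to $1,\sqrt{d-k},c$. For $k<d-1$ the step deletes $\mathcal W_k$, and the last step keeps the values proportional to $1$ and $c$. Hence $a=1$, $y^2=(1+c^2)/(d+c^2)$, and $b^2=d/(d+c^2)$. The ratio of the squared errors is $(1-y)/(1-b)\sim2d$, so the constant is asymptotically sharp as $d\to\infty$.

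### 3.2. Manifold structure

**Theorem 3.3** (manifold structure). *Let $\mathcal N_{\mathbf r}\neq\emptyset$. Near each $\mathcal X\in\mathcal N_{\mathbf r}$, the map $\Pi$ is a local projection onto $\mathcal N_{\mathbf r}$. Consequently, $\mathcal N_{\mathbf r}$ is a smooth embedded real submanifold of $\mathcal E$, and $\mathrm T_{\mathcal X}\mathcal N_{\mathbf r}=\operatorname{ran}\mathrm D\Pi(\mathcal X)$.*

*Proof.* Each factor of $\Pi$ fixes every point of $\mathcal N_{\mathbf r}$, and so does $\Pi$.

*The map is smooth near $\mathcal X$.* The matrix $\mathbf X_{\langle k\rangle}\mathbf X_{\langle k\rangle}^\dagger$ has exactly $r_k$ nonzero eigenvalues. Choose a circle $\Gamma$ with these inside and $0$ outside. For $\mathcal A$ near $\mathcal X$, the operator $P_k^{\mathcal A}$ is multiplication by the spectral projector
$$
\frac1{2\pi\mathrm i}\oint_\Gamma\big(z\mathbf I-\mathbf A_{\langle k\rangle}\mathbf A_{\langle k\rangle}^\dagger\big)^{-1}\,\mathrm dz,
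$$
which is smooth in $\mathcal A$. The same holds for $Q_k^{\mathcal A}$, using $\mathbf A_{\langle k\rangle}^\dagger\mathbf A_{\langle k\rangle}$. Thus every factor of $\Pi$ is smooth near its fixed point $\mathcal X$.

*Its values lie in $\mathcal N_{\mathbf r}$.* After step $k$, the $k$-th unfolding has rank at most $r_k$. A later step $j>k$ applies a right operator at $j$, by (3.1). This is also a right operator at $k$, so it cannot raise that rank. Hence $\operatorname{rank}_{\rm TT}\Pi(\mathcal A)\le\mathbf r$. For $\mathcal A$ near $\mathcal X$, the unit tensor $\Pi(\mathcal A)$ is also near $\mathcal X$. Nonzero minors stay nonzero, so its rank equals $\mathbf r$.

Lemma 2.1 now applies. ∎

Omitting $\nu$ gives the same proof for $\mathcal M_{\mathbf r}$. Proposition 3.6 will show that the dimension is the same at every point.

**Remark 3.4.** The manifold property does not need the SVD. Choose an invertible $r_k\times r_k$ submatrix $\mathbf X_{\langle k\rangle}(I,J)$, and replace $\tau_k$ by the skeleton approximation [5] of the $k$-th unfolding,
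$$
\mathbf M\mapsto\mathbf M(:,J)\,\mathbf M(I,J)^{-1}\,\mathbf M(I,:).
$$
This map is rational near $\mathbf X_{\langle k\rangle}$ and fixes the nearby matrices of rank $r_k$. Its value is a right multiple of $\mathbf M$ of rank at most $r_k$. The proof above uses nothing else.

### 3.3. Riemannian geometry of NTT tensors

Fix $\mathcal X\in\mathcal N_{\mathbf r}$, and write $P_k=P_k^{\mathcal X}$ and $Q_k=Q_k^{\mathcal X}$ for $1\le k<d$. Set $P_0=Q_d=I$ and $P_d\mathcal V=\operatorname{Re}\langle\mathcal X,\mathcal V\rangle\mathcal X$.

By (a), $P_{k-1}$ is a left operator at $k$. It fixes $\mathcal X$, and therefore fixes the column space of $\mathbf X_{\langle k\rangle}$. The same reasoning applies to right operators and row spaces. Together with $P_{d-1}\mathcal X=\mathcal X$, this gives
$$
P_0\ge P_1\ge\dots\ge P_d,\qquad Q_1\le Q_2\le\dots\le Q_d. \tag{3.2}
$$
Since $Q_k$ commutes with $P_{k-1}$ and $P_k$, the operators
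$$
F_k=(P_{k-1}-P_k)Q_k,\qquad k=1,\dots,d,
$$
are orthogonal projectors with mutually orthogonal ranges.

**Tangent space.** By Theorem 3.3, it suffices to differentiate $\Pi$.

**Proposition 3.5** (tangent space). *We have $\mathrm D\Pi(\mathcal X)=F_1+\dots+F_d$. Hence $\mathrm D\Pi(\mathcal X)$ is the orthogonal projector onto $\mathrm T_{\mathcal X}\mathcal N_{\mathbf r}=\bigoplus_k\operatorname{ran}F_k$.*

*Proof.* By (3.1),
$$
\mathcal A-\tau_k(\mathcal A)=(I-P_k^{\mathcal A})(I-Q_k^{\mathcal A})\mathcal A.
$$
Apply the product rule at $\mathcal X$. The terms in which a projector is differentiated vanish, because left and right operators commute and $(I-P_k)\mathcal X=(I-Q_k)\mathcal X=0$. Therefore
$$
E_k:=\mathrm D\tau_k(\mathcal X)=I-(I-P_k)(I-Q_k).
$$
By (3.2), $E_kF_j=F_j$ for $j<k$, and $E_kP_{k-1}=F_k+P_k$. Starting from $P_0=I$, the product telescopes:
$$
E_{d-1}\cdots E_1=F_1+\dots+F_{d-1}+P_{d-1}. \tag{3.3}
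$$
Multiplication by $\mathrm D\nu(\mathcal X)=I-P_d$ leaves $F_1,\dots,F_{d-1}$ unchanged and turns $P_{d-1}$ into $F_d$. ∎

Equation (3.3) is the tangent projector of $\mathcal M_{\mathbf r}$ found in [9]. It commutes with $I-P_d$, the tangent projector of the sphere. So the tangent projector of $\mathcal N_{\mathbf r}$ is the product of the two in either order, as stated in [11].

**Projection onto the tangent space.** It remains to express the $F_k$ through cores. Write $\mathcal X=[\![\mathcal U_1,\dots,\mathcal U_d]\!]$, meaning
$$
\mathcal X(i_1,\dots,i_d)=\mathcal U_1(:,i_1,:)\cdots\mathcal U_d(:,i_d,:),\qquad\mathcal U_k\in\mathbb K^{r_{k-1}\times n_k\times r_k}.
$$
Let $\mathrm L(\cdot)$ reshape a core into an $r_{k-1}n_k\times r_k$ matrix, and put $\mathbf L_k=\mathrm L(\mathcal U_k)$. Define
$$
\mathbf X_{\le0}=1,\qquad\mathbf B_k=\mathbf I_{n_k}\otimes\mathbf X_{\le k-1},\qquad\mathbf X_{\le k}=\mathbf B_k\mathbf L_k.
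$$
We take the cores left-orthogonal, that is, $\mathbf L_k^\dagger\mathbf L_k=\mathbf I$ for all $k$. Such cores exist by (3.2): let $\mathbf X_{\le k}$ be an orthonormal basis of the column space of $\mathbf X_{\langle k\rangle}$, let $\mathbf X_{\le d}=\operatorname{vec}\mathcal X$, and set $\mathbf L_k=\mathbf B_k^\dagger\mathbf X_{\le k}$.

Let $\mathbf C_k$ be the $r_k\times(n_{k+1}\cdots n_d)$ matrix obtained by contracting the cores after the $k$-th, with $\mathbf C_d=1$. Let $\mathcal X_k[\mathcal W]$ be the tensor obtained by replacing $\mathcal U_k$ with $\mathcal W$. Its $k$-th unfolding is $\mathbf B_k\mathrm L(\mathcal W)\mathbf C_k$.

**Proposition 3.6** (parametrization and dimension). *The tangent vectors at $\mathcal X$ are exactly the sums $\sum_{k=1}^d\mathcal X_k[\mathcal W_k]$ with*
$$
\mathbf L_k^\dagger\mathrm L(\mathcal W_k)=0\quad(k<d),\qquad\operatorname{Re}\langle\mathcal U_d,\mathcal W_d\rangle=0, \tag{3.4}
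$$
*and the $\mathcal W_k$ are unique. The orthogonal projection of $\mathcal A\in\mathcal E$ has the parameters*
$$
\begin{aligned}
\mathrm L(\mathcal W_k)&=(\mathbf I-\mathbf L_k\mathbf L_k^\dagger)\,\mathbf B_k^\dagger\mathbf A_{\langle k\rangle}\mathbf C_k^\dagger(\mathbf C_k\mathbf C_k^\dagger)^{-1}\qquad(k<d),\\
\mathrm L(\mathcal W_d)&=\mathbf w-\operatorname{Re}(\mathbf L_d^\dagger\mathbf w)\,\mathbf L_d,\qquad\mathbf w=\mathbf B_d^\dagger\operatorname{vec}\mathcal A.
\end{aligned}\tag{3.5}
$$
*With $m=\sum_{k=1}^dr_{k-1}n_kr_k-\sum_{k=1}^{d-1}r_k^2$, the real dimension of $\mathcal N_{\mathbf r}$ is $m-1$ for $\mathbb K=\mathbb R$ and $2m-1$ for $\mathbb K=\mathbb C$.*

*Proof.* The matrix $\mathbf B_k$ has orthonormal columns. The matrix $\mathbf C_k$ has full row rank, because $\mathbf X_{\langle k\rangle}=\mathbf B_k\mathbf L_k\mathbf C_k$ has rank $r_k$. Thus $\mathcal W\mapsto\mathcal X_k[\mathcal W]$ is injective.

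For $k<d$, the operator $F_k$ acts on the $k$-th unfolding by
$$
\mathbf A_{\langle k\rangle}\mapsto\mathbf B_k(\mathbf I-\mathbf L_k\mathbf L_k^\dagger)\mathbf B_k^\dagger\,\mathbf A_{\langle k\rangle}\,\mathbf C_k^\dagger(\mathbf C_k\mathbf C_k^\dagger)^{-1}\mathbf C_k.
$$
Also $\operatorname{vec}(P_{d-1}\mathcal A)=\mathbf B_d\mathbf w$ and $\langle\mathcal X,\mathcal A\rangle=\mathbf L_d^\dagger\mathbf w$. Hence $F_k\mathcal A=\mathcal X_k[\mathcal W_k]$ for every $k$, with $\mathcal W_k$ given by (3.5).

These parameters satisfy (3.4). Conversely, if $\mathcal W_k$ satisfies (3.4), then (3.5) applied to $\mathcal A=\mathcal X_k[\mathcal W_k]$ returns $\mathcal W_k$. This identifies $\operatorname{ran}F_k$, and Proposition 3.5 gives the first two claims. Finally, (3.4) imposes $r_k^2$ independent conditions over $\mathbb K$ for each $k<d$, and one real condition for $k=d$. ∎

**Retraction.** No estimate is needed for this step.

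**Corollary 3.7** (retraction). *Near the zero section, $\mathrm R_{\mathcal X}(\mathcal V)=\Pi(\mathcal X+\mathcal V)$ is a retraction on $\mathcal N_{\mathbf r}$.*

*Proof.* By Theorem 3.3, the map is smooth there, takes values in $\mathcal N_{\mathbf r}$, and satisfies $\mathrm R_{\mathcal X}(0)=\mathcal X$. The projector $\mathrm D\Pi(\mathcal X)$ is the identity on its range $\mathrm T_{\mathcal X}\mathcal N_{\mathbf r}$. ∎

**Remark 3.8** (the complex case). For $\mathbb K=\mathbb R$, formulas (3.4) and (3.5) are those of [11]. For $\mathbb K=\mathbb C$, they appear in [11] without "Re". That omits the direction $\mathrm i\mathcal X$, which is tangent to the curve $e^{\mathrm it}\mathcal X$ in $\mathcal N_{\mathbf r}$.

The formulas without "Re" are correct for the image of $\mathcal N_{\mathbf r}$ in projective space. In the affine chart centered at $\mathcal X$, this image is
$$
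\{\mathcal A\in\mathcal M_{\mathbf r}:\langle\mathcal X,\mathcal A\rangle=1\}.
$$
Replace $\nu$ by $\mathcal A\mapsto\mathcal A/\langle\mathcal X,\mathcal A\rangle$. With the maps of Remark 3.4, we get a holomorphic local projection onto this set. The chart $h$ of Lemma 2.1 is then holomorphic, so the image is a complex submanifold. With the maps $\tau_k$ instead, the proofs of Propositions 3.5 and 3.6 apply with $P_d\mathcal V=\langle\mathcal X,\mathcal V\rangle\mathcal X$. They give (3.4) and (3.5) without "Re", and complex dimension $m-1$.

## 4. Conclusion

A truncation of one unfolding cannot undo the rank bounds imposed on the earlier ones. NTT-SVD is therefore a smooth idempotent map near $\mathcal N_{\mathbf r}$, and this makes $\mathcal N_{\mathbf r}$ a manifold. The tangent space, the projector, the dimension, and the retraction all come from the derivative of that map. The best quasi-optimality constant for a fixed order $d\geq 3$ is not determined here.

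## References

[1] P.-A. Absil and J. Malick, *Projection-like retractions on matrix manifolds*, SIAM J. Optim., 22 (2012), pp. 135–158.

[2] I. Bioli, C. Marcati, and M. Rakhuba, *Riemannian optimization on low-rank tensor train manifolds for the Gross–Pitaevskii equation*, arXiv:2609.37103, 2026.

[3] H. Cartan, *Sur les rétractions d'une variété*, C. R. Acad. Sci. Paris Sér. I Math., 303 (1986), p. 715.

[4] H. Federer, *Geometric Measure Theory*, Springer, 1969.

[5] S. A. Goreinov, E. E. Tyrtyshnikov, and N. L. Zamarashkin, *A theory of pseudoskeleton approximations*, Linear Algebra Appl., 261 (1997), pp. 1–21.

[6] J. Haegeman, M. Mariën, T. J. Osborne, and F. Verstraete, *Geometry of matrix product states: metric, parallel transport, and curvature*, J. Math. Phys., 55 (2014), 021902.

[7] S. Holtz, T. Rohwedder, and R. Schneider, *On manifolds of tensors of fixed TT-rank*, Numer. Math., 120 (2012), pp. 701–731.

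[8] B. Kutschan, *Tangent cones to TT varieties*, arXiv:1705.10152, 2017.

[9] C. Lubich, I. V. Oseledets, and B. Vandereycken, *Time integration of tensor trains*, SIAM J. Numer. Anal., 53 (2015), pp. 917–941.

[10] I. V. Oseledets, *Tensor-train decomposition*, SIAM J. Sci. Comput., 33 (2011), pp. 2295–2317.

[11] R. Peng, C. Zhu, B. Gao, X. Wang, and Y.-x. Yuan, *Normalized tensor train decomposition*, arXiv:2511.04369, 2025.

[12] M. Steinlechner, *Riemannian optimization for high-dimensional tensor completion*, SIAM J. Sci. Comput., 38 (2016), pp. S461–S484.

[13] A. Uschmajew and B. Vandereycken, *The geometry of algorithms using hierarchical tensors*, Linear Algebra Appl., 439 (2013), pp. 133–166.

[14] A. Uschmajew and B. Vandereycken, *Geometric methods on low-rank matrix and tensor manifolds*, in Handbook of Variational Methods for Nonlinear Geometric Data, Springer, 2020, pp. 261–313.
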